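# Choosing a Fast Inclusion to Control Waves in a Strictly Convex Planar Domain from Any Given Arc

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an inclusion with a larger speed of propagation can create boundary controllability. In a smooth planar domain of positive curvature, it always can. For every nonempty open part $\Gamma$ of the boundary, some strictly convex inclusion and some large inner speed make the transmission wave equation exactly controllable from $\Gamma$. The infimum of the control times so obtained is the length of the longest uncontrolled arc divided by the outer speed. In a ball of dimension three or of even dimension, a suitable inclusion and speed exist if $\Gamma$ meets every great circle, and do not exist if a great circle misses $\overline\Gamma$. In balls of even dimension, one inclusion works for every inner speed larger than the outer one.

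**Contents**

1. Introduction
2. The rays in the coating and the propagation theorem
3. Proof of the observability from any arc in the optimal time
4. Escaping profiles give observability in every dimension
5. Conclusion

## 1 Introduction

### 1.1 Statement of the problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, smooth, strictly convex domain. Throughout, strictly convex means convex with positive principal curvatures. An *inclusion* is a smooth strictly convex domain $\Omega_2$ with $\overline\Omega_2\subset\Omega$. We set $\Omega_1=\Omega\setminus\overline\Omega_2$, and we write $n$ and $n_2$ for the outward unit normals of $\Omega$ and $\Omega_2$.

Given constant speeds $c_1,c_2>0$, we study
$$
\begin{cases}
(\partial_t^2-c_i^2\Delta)u^i=0 & \text{in } \mathbb R\times\Omega_i,\quad i=1,2,\\
u^1=u^2,\quad c_1^2\partial_{n_2}u^1=c_2^2\partial_{n_2}u^2 & \text{on } \mathbb R\times\partial\Omega_2,\\
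u^1=0 & \text{on } \mathbb R\times\partial\Omega,
\end{cases}\tag{1.1}
$$
with data in $H^1_0(\Omega)\times L^2(\Omega)$. The energy $E(u)=\sum_i\int_{\Omega_i}(|\partial_tu^i|^2+c_i^2|\nabla u^i|^2)\,dx$ is constant.

**Definition 1.1.** Let $\Gamma\subset\partial\Omega$ be open and nonempty. System (1.1) is *observable from $\Gamma$ in time $T$* if there is $C>0$ such that all solutions satisfy
$$E(u)\le C\int_0^T\!\!\int_\Gamma|\partial_nu^1|^2.\tag{1.2}$$

By duality [12], this is the exact controllability in $L^2(\Omega)\times H^{-1}(\Omega)$ by Dirichlet controls in $L^2((0,T)\times\Gamma)$.

### 1.2 The problematic

Gagnon [10] fixes the inclusion and takes for $\Gamma$ a multiplier region $\Gamma(x_0)=\{x\in\partial\Omega:\langle x-x_0,n(x)\rangle>0\}$. The homogeneous wave equation is observable from such a region. He gives conditions under which observability survives the inclusion, and an example in which totally reflected rays destroy it.

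We ask the opposite question. *Given $\Omega$, $c_1$ and a region $\Gamma$ which is too small, can one choose $\Omega_2$ and $c_2$ so that (1.1) becomes observable, and in what time?* In a homogeneous ball, for instance, $\overline\Gamma$ has to contain an end of every diameter, hence half of the boundary.

One family of rays is out of reach of every inclusion, namely the rays gliding on $\partial\Omega$.

**Proposition 1.2.** *If a compact geodesic arc of $\partial\Omega$ of length greater than $c_1T$ misses $\overline\Gamma$, then (1.1) is not observable from $\Gamma$ in time $T$, whatever the inclusion and $c_2$.*

We shall see that in the plane there is no other obstruction. The difficulty is that rays split and interfere at the interface, and that nothing is assumed about the billiard in $\Omega$.

### 1.3 Notations

Near $\partial\Omega$ we write $x=s-rn(s)$, with $s\in\partial\Omega$ and $r\ge0$. A *profile* is a function $f\in C^\infty(\partial\Omega)$. For $\varepsilon>0$ it defines the thickness $H=\varepsilon e^f$ and the domains
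$$\Omega_1=\{0<r<H(s)\},\qquad \Omega_2=\Omega\setminus\overline\Omega_1.\tag{1.3}$$
We call $\Omega_1$ the *coating*. If $\|H\|_{C^2}$ is small, $\Omega_2$ is an inclusion.

Put $y=r/H(s)$, so that the two boundaries are $\{y=0\}$ and $\{y=1\}$. We use the coordinates $(s,y)$ for $0\le y\le2$. The *tangential momentum* of a vector $v$ at $x$ is
$$p=\langle v,\partial_sx(s,y)\rangle\in T^*_s\partial\Omega .$$
On either boundary, $p$ depends only on the tangential part $v'$ of $v$. It is therefore unchanged by a reflection. A *chord* of $\Omega_i$ is a maximal open segment in $\Omega_i$.

### 1.4 Strategy of the proof and statement of the main results

**Step 1: Guiding.** When $c_2/c_1$ is large, a ray in the coating is totally reflected unless $p$ is very small. When the coating is thin and $c_1=1$, such a ray approximately obeys
$$\nabla_{\dot s}\dot s=(1-|\dot s|^2)\nabla f(s),\qquad|\dot s|\le1,\tag{1.4}$$
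on $\partial\Omega$. It is pushed towards the thick part of the coating, which we place over $\Gamma$.

**Step 2: Emptying the inclusion.** A ray leaving $\Omega_2$ has $|p|\lesssim c_1/c_2$. One crossing of the coating changes $p$ by about $\nabla H$. If this change is much larger than $c_1/c_2$, the ray becomes guided. The same holds backwards in time. Both outer half-rays are then observed, and so are the inner ones.

**Step 3: Reaching the optimal time.** With a monotone thickness, a ray can travel along an unobserved arc and come back. We therefore put a sharp neck at the middle of each such arc. Each neck carries a periodic ray. The rays near it are observed through the inclusion, provided that the necks are in general position.

**Theorem 1.3.** *Let $d=2$, let $\Gamma\subset\partial\Omega$ be open and nonempty, and let $L$ be the length of the longest arc in $\partial\Omega\setminus\Gamma$ (with $L=0$ if there is none).*

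1. *If $c_1T>L$, there are an inclusion, with a coating as thin as desired, and a speed $c_2>c_1$ such that (1.1) is observable from $\Gamma$ in time $T$.*
2. *If $c_1T<L$, no inclusion and no speed $c_2$ have this property.*

The first two steps work in every dimension.

**Definition 1.4 (Escaping profile).** A profile is *escaping for $\Gamma$ in time $T_0>0$* if every solution of (1.4) meets $\Gamma$ in every closed time interval of length $T_0$.

**Theorem 1.5.** *Let $f$ be escaping for $\Gamma$ in time $T_0$, and let $c_1T>T_0$. For all small $\varepsilon$, system (1.1) with the inclusion (1.3) is observable from $\Gamma$ in time $T$ for every $c_2\ge2c_1\varepsilon^{-2}$.*

In the presence of a symmetry, the contrast need not be large.

**Theorem 1.6.** *Suppose that $\Omega$ is invariant under a one-parameter group of rotations. Suppose that $\Gamma$ meets every orbit of this group on $\partial\Omega$ and every complete geodesic of $\partial\Omega$. Then there is one inclusion such that, for every $c_2>c_1$, system (1.1) is observable from $\Gamma$ in some time.*

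**Corollary 1.7.** *In each of the following cases there are an inclusion and a time for which (1.1) is observable from $\Gamma$ for all large $c_2$:*

1. *$d=2$, and $\Gamma$ is any nonempty open set;*
2. *$d\geq 2$, and $\Gamma$ is a suitable open set of arbitrarily small measure;*
3. *$\Omega$ is a ball, $d=3$ or $d$ is even, and $\Gamma$ is any open set meeting every great circle.*

*In case 3 with $d$ even, the inclusion can be chosen to work for every $c_2>c_1$, in a time depending on $c_2$.*

By Proposition 1.2, the condition in case 3 is sharp up to the difference between $\Gamma$ and $\overline\Gamma$. In particular, any arc of the disc can be made a control region at every contrast $c_2/c_1>1$.

### 1.5 State of the art

The control of (1.1) goes back to Lions [12, Chapter VI], for star-shaped inclusions with $c_2>c_1$. Carleman estimates were proved by Baudouin, Mercado and Osses [4]. Nested convex interfaces were treated by Cardoso and Vodev [8] for stabilization and by Astudillo et al. [1] for control. Gagnon [10] gave conditions on the rays, in the spirit of Bardos, Lebeau and Rauch [3]. Ervedoza, Imba, Mercado and Osses [9] recently extended the multiplier method to rough and intersecting interfaces.

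In [9, 10, 12] the observation region is a set $\Gamma(x_0)$, whose total curvature in the plane is at least $\pi$. We know of no earlier result in which an inclusion produces an observability that fails without it.

Several of our tools are borrowed. The tapered film is a classical coupling device in optics [16], and our necks are inspired by the uniformly escaping geometries of [10]. The boundary identity for semiclassical measures comes from Gérard and Leichtnam [11] and Miller [13]. The deduction of two half-rays from the other two is used in [10], following Burq and Lebeau [7]. Proposition 2.7 is a set-valued variant of a propagation argument of Burq, Dehman and Le Rousseau [6]. Rotated multipliers are due to Osses [14].

### 1.6 Structure of the paper

Section 2 contains the propagation results and the proof of Proposition 1.2. Theorem 1.3 is proved in Section 3, and the other results in Section 4. Rescaling time, we take $c_1=1$ from now on.

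## 2 The rays in the coating and the propagation theorem

### 2.1 Description of the rays

A ray of $\Omega_i$ solves $\dot x=c_i^2v$, $\dot v=0$, with $|v|=1/c_i$. A dot denotes differentiation along this free flow. For the coatings used below, $|p|\le2|v|$ when $y\le2$, and $|p|=(1+O(\varepsilon))|v'|$ on the two boundaries.

**Lemma 2.1.** *Consider a line travelled at unit speed in $\{0\le y\le2\}$.*

1. *For a fixed profile, $\dot r^2=1-|p|^2+O(\varepsilon)$ and*
$$\dot s=p+O(\varepsilon),\qquad\nabla_{\dot s}p=(1-|p|^2)\nabla f+O(\varepsilon).\tag{2.1}$$
2. *Let $d=2$, let $s$ be arclength, $\kappa$ the curvature and $J=1-\kappa r$. Let $\alpha,\beta$ be the components of $v$ on the unit tangent and on $-n(s)$. Then*
$$\dot s=\frac\alpha J,\qquad p=J\alpha+rf'\beta,\qquad\dot p=f'\beta^2+\frac rJ\big(f''\alpha\beta-(\kappa'+\kappa f')\alpha^2\big).\tag{2.2}$$

**Proof.** The Euclidean metric is $dr^2+g_r$, where $g_r$ is a smooth family of metrics on $\partial\Omega$. Let $(P,\beta)$ be the momenta dual to $(s,r)$. Lines are the trajectories of the Hamiltonian $\frac12(\beta^2+|P|_{g_r}^2)$. Hence $\dot r=\beta$, $\dot\beta=O(1)$, and $(s,P)$ solves the geodesic equations of $g_0$ up to $O(r)$. Since $p=P+r\beta\,df$, the first assertion follows.

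For $d=2$ we have $g_r=J^2ds^2$ and $P=J\alpha$. Thus $\dot P=-\kappa'r\alpha^2/J$ and $\dot\beta=-\kappa\alpha^2/J$, which gives (2.2). $\square$

**Proof of Proposition 1.2.** In a smooth strictly convex domain, every geodesic arc of the boundary is a uniform limit of billiard trajectories with transversal reflections. One such trajectory therefore avoids $\overline\Omega_2\cup\overline\Gamma$ during $[0,T]$.

Gaussian beams [15] provide functions $w_k$ supported in a small neighbourhood of this trajectory. They vanish on $\partial\Omega$, have initial energy $1$, and satisfy $(\partial_t^2-\Delta)w_k\to0$ in $L^2((0,T)\times\Omega)$. Let $u_k$ solve (1.1) with the same initial data. The energy estimate and the usual multiplier supported near $\partial\Omega$ give $\partial_n(u_k-w_k)\to0$ in $L^2((0,T)\times\partial\Omega)$. As $w_k=0$ near $\Gamma$, inequality (1.2) fails. $\square$

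### 2.2 Semiclassical defect measures

Assume $c_2>1$. Let $c=c_i$ in $\Omega_i$, and let $A=-\operatorname{div}(c^2\nabla)$ with the Dirichlet condition.

Let $X(t,x)$ be a smooth spatial vector field with compact support in time. Multiplying (1.1) by $2\langle X,\nabla\bar u\rangle$ gives
$$
\begin{aligned}
&\iint_{\partial\Omega}\langle X,n\rangle|\partial_nu^1|^2-\iint_{\partial\Omega_2}\langle X,n_2\rangle Q(u)\\
&\quad=\iint_\Omega2\operatorname{Re}\big(c^2\langle DX\nabla u,\nabla\bar u\rangle-\partial_tu\,\langle\partial_tX,\nabla\bar u\rangle\big)+(\operatorname{div}X)\big(|\partial_tu|^2-c^2|\nabla u|^2\big).
\end{aligned}\tag{2.3}
$$
Here, with $\nabla'$ the tangential gradient,
$$Q(u)=(c_2^2-1)\big(|\nabla'u|^2+c_2^{-2}|\partial_{n_2}u^1|^2\big).$$
Taking $X$ normal to one boundary and supported near it, we bound the traces of $\nabla u^i$ in $L^2_{loc}$ by the energy. The same computation in $\Omega_2$ alone then bounds the trace of $\partial_tu$.

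A *hidden sequence* on an open interval $I$ is a sequence of solutions $u_k=e^{-it\sqrt A}u_k(0)$, together with numbers $h_k\to0$, such that
$$\|u_k(0)\|_{L^2}=1,\qquad u_k=\mathbf 1_{[1/2,2]}(h_k\sqrt A)u_k,\qquad h_k\partial_nu_k\to0\ \text{ in }L^2(I\times\Gamma).$$

**Proposition 2.2.** *If there is no hidden sequence on an interval of length $T'$, then (1.1) is observable from $\Gamma$ in every time $T>T'$.*

**Proof.** The hypothesis says that (1.2) holds in time $T'$, uniformly for these spectrally localised solutions when $h$ is small. By [5, Corollary 3.6], this implies (1.2) for all solutions in any larger time, under two conditions.

The first is that the observation be bounded on $D(A)$, compatible with complex conjugation, and bounded in $L^2_{loc}$ by the energy. This holds here. The second is that it vanish on no eigenfunction of $A$. By Holmgren's theorem, an eigenfunction with zero Cauchy data on $\Gamma$ vanishes in the connected set $\Omega_1$, and then in $\Omega_2$. $\square$

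Fix a hidden sequence and drop the index $k$. After extraction, let $\mu_i$ be the semiclassical measure of $\mathbf 1_{\Omega_i}h\partial_tu$ on $T^*\mathbb R^{1+d}$, pushed forward to the variables $(t,x,v)$, where $v=-\xi/\tau$.

The traces being bounded, the boundary terms created by the extension by zero are $O(h^{1/2})$ after microlocalisation. So $\mu_i$ is supported in $\{x\in\overline\Omega_i,\ |v|=1/c_i\}$. By elliptic regularity, $(h\partial)^au^i$ is locally in time bounded in $L^2(\mathbb R\times\Omega_i)$ for $|a|\le2$, so no mass is lost at infinity in frequency. Consequently:

- $\mu_1+\mu_2$ has positive mass on every time interval;
- $h\nabla_{t,x}u\to0$ in $L^2_{loc}$ on any open set over which both measures vanish.

Near a component of $\partial\Omega_i$, use normal coordinates $(x',x_\nu)$, with $\nu$ the outward normal of $\Omega_i$. Write $v=(v',v_\nu)$ and $R_i=c_i^{-2}-|v'|^2$. Let $m=(m_{jk})$ be the nonnegative Hermitian matrix of semiclassical measures, in the variables $(t,x',v')$, of the traces
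$$g_0=-h\partial_tu^i,\qquad g_1=c_i^2h\partial_\nu u^i .$$
On $\partial\Omega$ we have $g_0=0$. The two sides of the interface have the same $g_0$ and opposite $g_1$, so they define the same set $\operatorname{supp}m$.

Let $a(t,x,v)$ be a test function supported near this component. By Malgrange's division theorem, $a=a_0+a_1v_\nu$ on $\{v_\nu^2=R_i\}$, with $a_0,a_1$ independent of $v_\nu$. They can be taken supported in any neighbourhood of the projection of $\operatorname{supp}a$.

**Proposition 2.3** (see [11, 13]). *One has*
$$\int\dot a\,d\mu_i=\int a_0\,d\operatorname{Re}m_{01}+\frac12\int a_1\big(c_i^{-2}dm_{11}+c_i^2R_i\,dm_{00}\big).\tag{2.4}$$
*If $a$ is supported over $\Omega_i$, the left side is zero.*

**Proof.** Let $P=h^2(\partial_t^2-c_i^2\Delta)$ and $B=\frac12\operatorname{Op}_h(|\tau|a_0)+\frac12\operatorname{Op}_h(a_1)hD_\nu$. The symbols are tangential and are cut off to a neighbourhood of $-\tau\in[1/2,2]$. Since $Pu^i=0$, Green's formula gives
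$$\frac{\mathrm i}h\big([P,B]u^i,u^i\big)_{\mathbb R\times\Omega_i}=c_i^2\big(hD_\nu Bu^i,u^i\big)_{\mathbb R\times\partial\Omega_i}+c_i^2\big(Bu^i,hD_\nu u^i\big)_{\mathbb R\times\partial\Omega_i}.$$
On the characteristic set, the principal symbol on the left is $\tau^2\dot a$. On the right, the equation replaces $(hD_\nu)^2$ by $\operatorname{Op}_h(\tau^2R_i)$, up to $O(h)$. The limit is (2.4). In the interior there is no boundary term. $\square$

A boundary point $\rho=(t,x',v')$ is *hyperbolic* for $\Omega_i$ if $R_i>0$. The two points $v_\nu=\pm\sqrt{R_i}$ above it are its *half-rays* in $\Omega_i$. A half-ray is *charged* if it belongs to $\operatorname{supp}\mu_i$.

**Corollary 2.4.**

1. *The measure $\mu_i$ is invariant under the free flow over $\Omega_i$, and near every point above a boundary point $\rho\notin\operatorname{supp}m$.*
2. *It gives no mass to $\{x_\nu=0,\ v_\nu\neq0\}$. Hence a half-ray is charged if and only if the chord it spans lies in $\operatorname{supp}\mu_i$.*
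3. *A point which is hyperbolic for $\Omega_i$ lies in $\operatorname{supp}m$ if and only if one of its half-rays in $\Omega_i$ is charged. On $\partial\Omega$, both are then charged.*
4. *Let $\rho$ be a point of the interface which is hyperbolic for both sides, with $\sqrt{R_1}\ne c_2^2\sqrt{R_2}$. Then either none or at least three of its four half-rays are charged.*

**Proof.** Assertion 1 follows at once from (2.4). For assertion 2, take $a=x_\nu\chi(x_\nu/\delta)\,b\,v_\nu$, with $b$ tangential and $\chi$ a cutoff equal to $1$ near $0$. The right side of (2.4) vanishes. As $\delta\to0$, the function $\dot a$ converges boundedly to $c_i^2bv_\nu^2\mathbf 1_{x_\nu=0}$.

Next take $a=b\,(v_\nu\pm\sqrt{R_i})$, with $b\geq 0$ supported near a hyperbolic point $\rho$. This function vanishes on the sheet $v_\nu=\mp\sqrt{R_i}$. The right side of (2.4) is $(2c_i^2)^{-1}$ times the integral of $b$ against the measure of $g_1\pm c_i^2\sqrt{R_i}\,g_0$. So if the half-ray $\pm$ is not charged, this combination tends to zero microlocally near $\rho$.

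Two independent such combinations force $m=0$ near $\rho$, and on $\partial\Omega$ one is enough. Conversely, if $m=0$ near $\rho$, assertion 1 shows that no half-ray is charged, because its line leaves $\overline\Omega_i$. This proves assertion 3. Under the hypothesis of assertion 4, which excludes Brewster's angle, the four combinations are pairwise independent. $\square$

**Lemma 2.5.** *Let $U\subset\mathbb R^{1+d}$ be open. If $\mu_1$ vanishes over $U\cap(\mathbb R\times\Omega_1)$, then $\operatorname{supp}\mu_1$ and $\operatorname{supp}\mu_2$ have no point over $U\cap(\mathbb R\times\partial\Omega_2)$.*

**Proof.** We work over $U$, near the interface. By Corollary 2.4, $m$ vanishes on $\{|v'|<1\}$, which contains $\{|v'|\le1/c_2\}$. So $\mu_2$ is invariant across the interface. Every line through a point of $\partial\Omega_2$ leaves $\overline\Omega_2$ immediately in at least one direction. This proves the claim for $\mu_2$.

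The measure $\mu_1$ is carried by $\{x_\nu=v_\nu=0\}$, where $\dot v_\nu<0$ by strict convexity. Apply (2.4) to $a=b(t,x)\chi(R_1/\delta)v_\nu$, with $b,\chi\ge0$ and $\chi(0)=1$. The left side equals $\int b\,\dot v_\nu\,d\mu_1$, and the right side is at least $-C\delta$. Letting $\delta\to0$ gives $b\mu_1=0$. $\square$

**Lemma 2.6.** *Let $\Gamma'\subset\Gamma$ be compact and let $\eta>0$. Suppose that $\max H$ is small, depending only on $\Omega,\Gamma,\Gamma',\eta$. For a hidden sequence on $(-\theta,\theta)$, neither support has a point with $|t|<\theta-\eta$, $s\in\Gamma'$ and $0\le y\le1$.*

**Proof.** We have $m=0$ over $(-\theta,\theta)\times\Gamma$. By Corollary 2.4(1) and strict convexity, $\operatorname{supp}\mu_1$ has no point over this set.

A segment of length $\ell$ in $\overline\Omega$ has its midpoint at distance at least $\ell^2/C$ from $\partial\Omega$. So the chords of $\Omega_1$ have length $O(\sqrt{\max H})$. Since $\Omega_2$ is convex, each of them has an end on $\partial\Omega$. If the chord passes over a small neighbourhood of $\Gamma'$ at a time $|t|<\theta-\eta$, that end lies over $(-\theta,\theta)\times\Gamma$. The chord is then outside the support, which is closed and invariant. Lemma 2.5 concludes the proof. $\square$

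### 2.3 The propagation theorem

We propagate only the variables $(s,p)$. Reflected, diffractive and gliding rays can then be treated together.

**Proposition 2.7.** *Let $W\subset\mathbb R\times T^*\partial\Omega$ be open, and let $\chi\in C_c^\infty([0,2))$ equal $1$ near $[0,1]$. Assume that $\chi(y)$ is identically $0$ or identically $1$ near each point of $\operatorname{supp}\mu_2$ with $y<2$ and $(t,s,p)\in W$.*

*Let $\Sigma$ be the set of points of $\operatorname{supp}\mu_1\cup\operatorname{supp}\mu_2$ with $\chi(y)=1$ and $(t,s,p)\in W$. Let $Z\subset W$ be its projection.*

*Then every point of $Z$ lies on the graph of a Lipschitz curve $t\mapsto(s(t),p(t))$. This graph is contained in $Z$ and leaves every compact subset of $W$ in both time directions. For almost every $t$, the velocity of the curve is a convex combination of the velocities $(\dot s,\dot p)$ of points of $\Sigma$ above $(t,s(t),p(t))$.*

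**Proof.** Let $a\in C_c^\infty(W)$. On the boundaries, $\chi(y)a(t,s,p)$ does not depend on $v_\nu$, so the division can be made with $a_1=0$ there. The measure $m_{01}$ vanishes on $\partial\Omega$, and its two values on the interface are opposite. Summing (2.4), we obtain
$$\int_\Sigma\dot a\,d\mu=0,\qquad\mu=\mu_1+\mu_2.\tag{2.5}$$

The set $Z$ is closed in $W$. For $w\in Z$, let $\mathcal V(w)$ be the convex hull of the vectors $(1,\dot s,\dot p)$ at the points of $\Sigma$ above $w$. This map is bounded and upper semicontinuous, with compact convex values.

Work in a chart near $w_0\in Z$, and let $t_0$ be the time of $w_0$. Let $\mathcal V_\delta$ be the closed $\delta$-neighbourhood of $\mathcal V(w_0)$ among the vectors with first component $1$. Let $\mathcal C$ be the convex cone it generates. All velocities near $w_0$ belong to $\mathcal V_\delta$.

For small $\sigma>0$, let $F$ be a fine mollification of $(\sigma-\operatorname{dist}(w-w_0,\mathcal C))_+$. It is positive at $w_0$ and nondecreasing in every direction of $\mathcal C$. Apply (2.5) to $a=\psi(t)F$, where $\psi\ge0$ is supported in a small neighbourhood of $t_0$ independent of $\sigma$. We get $\int_\Sigma\psi'F\,d\mu\le0$. So the time marginal of $F\mu|_\Sigma$ has a nondecreasing density. It charges every neighbourhood of $t_0$, and is therefore positive after $t_0$.

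Letting $\sigma\to0$, we find that $Z$ meets $w_0+t\mathcal V_\delta$ for every small $t>0$. Letting $\delta\to0$, we find that $\mathcal V(w_0)$ meets the contingent cone of $Z$ at $w_0$.

The viability theorem [2, Chapter 4, §2] states that this tangency condition, for such a map on a locally compact set $Z$, yields from each point a local solution of $\dot w\in\mathcal V(w)$ which remains in $Z$. The same argument applies backwards in time. Since the velocities are bounded, a maximal solution leaves every compact subset of $W$. $\square$

## 3 Proof of the observability from any arc in the optimal time

The second assertion of Theorem 1.3 follows from Proposition 1.2. To prove the first, fix $\eta>0$ with $L+18\eta<T$.

**Step 1: Construction of the inclusion**

Every closed arc longer than $L$ meets $\Gamma$. By compactness, finitely many points of $\Gamma$ cut $\partial\Omega$ into arcs of length at most $L+2\eta$. Remove small neighbourhoods of these points. This leaves disjoint closed arcs $K_j$, of length at most $L+2\eta$, whose interiors cover $\partial\Omega\setminus\Gamma$.

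Let $z_j$ be the midpoint of $K_j$. After small shifts of the arcs, we may assume:

**(G)** For $i\neq j$, the ray from $z_i$ to $z_j$, reflected on $\partial\Omega$ at $z_j$, does not next hit any $z_k$.

Indeed, a violation determines $z_k$ from $z_i,z_j$ if $k\ne i$, and $z_i$ from $z_j$ if $k=i$. The excluded configurations thus have measure zero. Let $\Gamma'\subset\Gamma$ be the closure of the complement of $\bigcup K_j$.

Choose $\delta\in(0,1/4)$ and then $\lambda\ge2$ so that
$$\frac4{\lambda\delta}+\frac{L/2+\eta}{1-2\delta}<\frac L2+2\eta.\tag{3.1}$$
Let $\chi_j\ge0$ be cutoffs with disjoint supports, equal to $1$ near $K_j$. We take the inclusion (1.3) with
$$f(s)=\lambda\sum_j\chi_j(s)\sqrt{(s-z_j)^2+\varepsilon},\qquad c_2=2\varepsilon^{-2}.$$
In this section, constants do not depend on $\varepsilon$ or on the hidden sequence, and $o(1)$ refers to $\varepsilon\to0$.

We have $0\le f\le C$, $|f'|\le C$ and $|f''|\le C\varepsilon^{-1/2}$. Hence $\|H\|_{C^2}=O(\sqrt\varepsilon)$, and $\Omega_2$ is strictly convex. Formula (2.2) gives $\alpha=p+O(\varepsilon)(|p|+|f'|)$. Therefore, along the rays of $\Omega_1$,
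$$\dot s=p+O(\varepsilon)(|p|+|f'|),\qquad\dot p=(1-p^2)f'+O(\sqrt\varepsilon)(|p|+|f'|).\tag{3.2}$$

Suppose that there is a hidden sequence on $|t|<L/2+9\eta$. By Proposition 2.2, it suffices to reach a contradiction when $\varepsilon$ is small. By Lemma 2.6,
$$s\notin\Gamma'\quad\text{on }\operatorname{supp}\mu_1\cap\{|t|<L/2+8\eta\}.\tag{3.3}$$

**Step 2: Escape from a neck**

On $K_j$ we measure $s$ from $z_j$, so that $f'=\lambda s/\sqrt{s^2+\varepsilon}$. The estimates (3.2) are invariant under $(s,p)\mapsto(-s,-p)$ and $(t,p)\mapsto(-t,-p)$. When following a curve from a point with $p\ne0$, we may therefore assume that $s\ge0$ and $p>0$ at that point.

For $0<p\le1/2$, (3.2) implies
$$\dot s\ge\frac p2-C\varepsilon|f'|,\qquad\text{and}\qquad\dot p+p\dot s\ge\frac{f'}2-C\sqrt\varepsilon\,p\quad\text{if }s\ge0.\tag{3.4}$$
Both (3.2) and (3.4) are preserved by convex combinations of velocities at a given $(s,p)$.

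**Lemma 3.1.** *Let $(s,p)$ be a Lipschitz curve on $[0,t_1]$ with $|s|\le\sqrt\varepsilon$ and $p\le1/2$. Suppose that it satisfies (3.4) almost everywhere on $\{p>0\}$, that $s(0)\ge0$, and that $p(0)\ge\varepsilon^3$. Then*
$$s\ge0,\qquad p\ge(1-o(1))p(0),\qquad t_1\le12\,\varepsilon^{1/4}|\log\varepsilon|.$$

**Proof.** As long as $p>0$, the first inequality in (3.4) gives $\dot s>0$ near $s=0$. So $s$ stays nonnegative. The function $q=pe^s$ then satisfies $\dot q\ge f'/2-C\sqrt\varepsilon\,q$. Hence $q(t)\ge q(0)e^{-C\sqrt\varepsilon t}$, and $p$ stays positive.

Put $\Lambda=\varepsilon^{-1/4}$ and $\Psi=q+\Lambda s$. For $0\le s\le\sqrt\varepsilon$ we have $f'\ge\Lambda^2s$. Thus
$$\dot\Psi\ge\Big(\frac12-C\varepsilon\Lambda\Big)f'+\Big(\frac\Lambda3-C\sqrt\varepsilon\Big)q\ge\frac\Lambda4\Psi.$$
Since $\Psi(0)\ge\varepsilon^3$ and $\Psi\le1$, the bound on $t_1$ follows. The bound on $p$ then follows from that on $q$. $\square$

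**Step 3: The guided rays are observed**

We claim that
$$|p|\le2\varepsilon^2\quad\text{on }\operatorname{supp}\mu_1\cap\{|t|<6\eta\}.\tag{3.5}$$
On $\operatorname{supp}\mu_2\cap\{y\le2\}$ we have $|p|\le2/c_2=\varepsilon^2$. So Proposition 2.7 applies with $W=\{|p|>\varepsilon^2\}$, and its curves satisfy (3.2).

Follow such a curve from a point violating (3.5). This point lies over some $K_j$, and we may assume $s\ge0$ and $p>2\varepsilon^2$. By Lemma 3.1, the curve reaches $\{s\ge\sqrt\varepsilon\}$ or $\{s\ge0,\ p\ge1/2\}$ in time $o(1)$, while keeping $p\ge\frac32\varepsilon^2$. In the second case it reaches $\{s\ge\sqrt\varepsilon\}$ after a further time $O(\sqrt\varepsilon)$, because $|\dot p|\le C$.

As long as $s\ge\sqrt\varepsilon/2$ in $K_j$, we have $f'\ge\lambda/3$. So $\dot p\ge\lambda\delta/4$ whenever $0<p\le1-\delta$, and the curve stays in $W$. Moreover $\dot s\ge-C\varepsilon$, so the condition $s\ge\sqrt\varepsilon/2$ persists over bounded times. After a time $4/(\lambda\delta)$ we have $p\ge1-\delta$, and from then on $\dot s\ge1-2\delta$.

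By (3.1), the curve reaches an end of $K_j$ in a total time less than $L/2+2\eta$. This contradicts (3.3).

**Step 4: Localisation at the necks**

Consider a chord of $\Omega_1$ in $\operatorname{supp}\mu_1$ which passes through a time $|t|<5\eta$. By (3.5) and (2.2), $\alpha=O(\varepsilon)$ along it. So it joins the two boundaries, in a time between $\varepsilon/2$ and $C\varepsilon$. Along it, $s$ varies by $O(\varepsilon^2)$ and $f'$ by $O(\varepsilon^{3/2})$, whereas $p$ varies by at most $4\varepsilon^2$. Integrating (3.2) gives $|f'|\le C\varepsilon$. The chord therefore lies in one of the necks
$$N_j=\{|s-z_j|\le C\varepsilon^{3/2},\ 0\le y\le1\}.$$
By (3.5) and Corollary 2.4(2), all of $\operatorname{supp}\mu_1\cap\{|t|<5\eta\}$ lies over the necks. By Lemma 2.5, $\operatorname{supp}\mu_2$ meets the interface only in the necks during these times.

For $|t|<4\eta$, it follows that $\operatorname{supp}\mu_2$ consists of closed chords of two kinds.

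*Long chords* join $N_i$ to $N_j$, with $i\ne j$. As $\varepsilon\to0$ they converge to the segments $z_iz_j$. At their ends, these segments are not tangent to $\partial\Omega$, by strict convexity, and not normal, by (G). So there is $\sigma>0$, depending only on the $z_j$, such that
$$2\sigma\le c_2|p|\le1-2\sigma\quad\text{on the parts of long chords in }\{y\le2\}.\tag{3.6}$$
By (G) again, at most one of the two inner half-rays at a point of the interface spans a long chord.

*Short chords* have both ends in the same neck. We count the directions tangent to the interface as short chords of length zero. Short chords have length $O(\varepsilon^{3/2})$, and the curvature of the interface is bounded. So along them $y=1+o(1)$, $c_2|p|=1+o(1)$ and $f'=O(\varepsilon)$. Apply (2.2) to the unit vector $c_2v$, and recall that the speed is $c_2$. This gives
$$p\dot s=1+o(1),\qquad\dot p=O(\sqrt\varepsilon).$$
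These relations are invariant under the symmetries of Step 2, and they imply (3.4).

**Step 5: The critical angle**

Apply Proposition 2.7 with $W=\{|t|<4\eta,\ c_2|p|>1-2\sigma\}$ and $\chi=1$ on $[0,3/2]$. By (3.6) its hypothesis holds, and $\Sigma$ consists of points of $\operatorname{supp}\mu_1$ and of short chords. The resulting curves satisfy (3.4). They remain in $|s-z_j|\le C\varepsilon^{3/2}$, $|p|\le2\varepsilon^2$.

Suppose that $Z$ has a point with $|t|<3\eta$ and $c_2|p|\ge1-\sigma$. After a symmetry, Lemma 3.1 applies to the curve through it. Forward in time, this curve keeps $c_2|p|\ge1-\frac32\sigma$ and exists only for a time $o(1)$. It therefore stays in a compact subset of $W$, a contradiction.

Thus, for $|t|<3\eta$, there are no short chords, and $c_2|p|<1-\sigma$ on $\operatorname{supp}\mu_1$.

**Step 6: The remaining rays**

Let $\rho$ be a point of the interface with $|t|<3\eta$ and with a charged half-ray in $\Omega_1$. By Step 5, $c_2|v'|\le1-\sigma/2$. So $\rho$ is hyperbolic for both sides, and
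$$c_2^2\sqrt{R_2}=c_2\sqrt{1-c_2^2|v'|^2}>1\ge\sqrt{R_1}.$$
By Corollary 2.4(4), at least three half-rays are charged. At most one of them lies in $\Omega_2$, by Steps 4 and 5. Hence both half-rays in $\Omega_1$ are charged, together with one long chord. In particular $|p|\ge\sigma\varepsilon^2$ at $\rho$, by (3.6).

Suppose now that $\operatorname{supp}\mu_1$ has a point with $|t|<2\eta$. By the preceding paragraph and Corollary 2.4(3), the billiard trajectory of $\Omega_1$ through this point remains in $\operatorname{supp}\mu_1$ for $|t|<3\eta$. It therefore remains in one neck. Along it, $(s,p)$ is Lipschitz and satisfies (3.2). Apply Lemma 3.1 from the nearest impact on the interface, where $|p|\ge\varepsilon^3$. In one time direction, the trajectory can stay in the neck only for a time $o(1)$. This is a contradiction.

So $\mu_1=0$ for $|t|<2\eta$. By Lemma 2.5 and invariance, $\mu_2=0$ for $|t|<\eta$. This is impossible, because $\mu_1+\mu_2$ charges every time interval. Theorem 1.3 is proved. $\square$

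## 4 Escaping profiles give observability in every dimension

Theorems 1.5 and 1.6 both rest on the following statement.

**Proposition 4.1.** *Let $f$ be escaping for $\Gamma$ in time $T_0$, and let $\eta>0$. For $\varepsilon$ small, the following holds for every $c_2>1$ with $c_2\eta\ge\operatorname{diam}\Omega$. There is no hidden sequence on $|t|<T_0/2+4\eta$ such that, during this interval,*
$$|p|<\varepsilon^2\quad\text{on }\operatorname{supp}\mu_2\cap\{y=1\}.\tag{4.1}$$

**Proof.** By compactness, there is a compact set $\Gamma'\subset\Gamma$ whose interior is met by every solution of (1.4) within time $T_0$. Considering constant solutions, we see that $|\nabla f|\ge1/C$ outside this interior. Suppose that a sequence as in the statement exists. By Lemma 2.6, $s\notin\Gamma'$ on $\operatorname{supp}\mu_1$ for $|t|<T_0/2+3\eta$.

Take $W=\{|t|<T_0/2+3\eta,\ |p|>\varepsilon^2\}$. By (4.1) and compactness, the points of $\operatorname{supp}\mu_2$ above $W$ stay at a positive distance from the interface. So Proposition 2.7 applies with a cutoff $\chi$ vanishing near them. Its curves satisfy (2.1).

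**Step 1: $|p|\le3\varepsilon^2$ on $\operatorname{supp}\mu_1\cap\{|t|<3\eta\}$**

Suppose that this fails along a sequence $\varepsilon\to0$. From an offending point, follow the curve for a time $T_0/2$ in each direction, stopping earlier if $|p|$ reaches $\varepsilon^2$. After translation in time, a subsequence converges to a solution of (1.4) on an interval $[-a,b]$. This solution avoids the interior of $\Gamma'$. At each end of the interval, either the full time $T_0/2$ has elapsed or $\dot s=0$.

A solution of (1.4) is even about any time at which $\dot s=0$. If at most one end is stopped, we thus obtain a solution avoiding the interior of $\Gamma'$ for a time $T_0$. If both ends are stopped and $a+b>0$, we obtain a periodic solution avoiding it. Both conclusions are impossible.

Hence $a=b=0$, and the curves shrink to a point $(s_*,0)$ with $\nabla f(s_*)\ne0$. In normal coordinates at $s_*$ they satisfy $\dot p=\nabla f(s_*)+o(1)$. Since $|p|=\varepsilon^2$ at both ends, their duration is at most $(2+o(1))\varepsilon^2/|\nabla f(s_*)|$. So $|p|\le(2+o(1))\varepsilon^2$ throughout, a contradiction.

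**Step 2: The measures vanish**

By Step 1 and Lemma 2.1, a chord in $\operatorname{supp}\mu_1$ through a time $|t|<2\eta$ crosses the coating almost normally. The crossing takes a time at least $\varepsilon/C$. By (2.1), $p$ changes along it by at least $\varepsilon/C'$, which is incompatible with $|p|\le3\varepsilon^2$.

By Corollary 2.4(2), it follows that $\mu_1=0$ for $|t|<2\eta$. Lemma 2.5 and the inequality $c_2\eta\ge\operatorname{diam}\Omega$ then give $\mu_2=0$ for $|t|<\eta$. This is impossible. $\square$

**Proof of Theorem 1.5.** Choose $\eta$ with $T_0+8\eta<T$. For $\varepsilon$ small and $c_2\ge2\varepsilon^{-2}$, both (4.1) and $c_2\eta\ge\operatorname{diam}\Omega$ hold automatically. Apply Propositions 4.1 and 2.2. $\square$

We next construct escaping profiles. Put $K=\partial\Omega\setminus\Gamma$. By compactness, a profile is escaping in some time as soon as no complete solution of (1.4) stays in $K$.

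**Lemma 4.2.**

1. *A profile with nonzero gradient and positive definite Hessian on $K$ is escaping.*
2. *Suppose that every complete geodesic of $\partial\Omega$ meets $\Gamma$. Let $\phi\in C^\infty(\partial\Omega)$. Suppose that for each $\gamma\in\phi(K)$, some Killing field $X$ of $\partial\Omega$ satisfies $X\phi>0$ on $K\cap\{\phi=\gamma\}$. Then $f=\lambda\phi$ is escaping for large $\lambda$.*

**Proof.** In the first case, a complete solution in $K$ would satisfy
$$\frac{d^2}{dt^2}f(s)=\nabla^2f(\dot s,\dot s)+(1-|\dot s|^2)|\nabla f|^2\ge\frac1C.$$
This is impossible, since $f$ is bounded.

In the second case, compactness gives $\delta>0$ and a finite family of Killing fields with the following property. For each $\gamma\in\phi(K)$, one of them satisfies $X\phi\ge\delta$ on $K\cap\{|\phi-\gamma|\le\delta\}$.

Suppose that a complete solution stays in $K$ for arbitrarily large $\lambda$. Let $\gamma=\inf_t\phi(s(t))$ and $F=\lambda(1-|\dot s|^2)$. The quantity $(1-|\dot s|^2)e^{2f}$ is conserved by (1.4), so $0\le F\le\lambda e^{-2\lambda(\phi-\gamma)}$. For the field $X$ attached to $\gamma$,
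$$\frac d{dt}\langle X,\dot s\rangle=F\,X\phi\ge\delta F-C\lambda e^{-2\lambda\delta}.$$
The function $\langle X,\dot s\rangle$ is bounded. Hence, for each fixed $\ell$, there are intervals of length $\ell$ on which $\int F\,dt\to0$ as $\lambda\to\infty$. On these intervals a subsequence converges to a unit speed geodesic arc in $K$. As $\ell$ is arbitrary, $K$ contains a complete geodesic, a contradiction. $\square$

**Proof of Theorem 1.6.** Let $X$ generate the rotations. Since $\Gamma$ meets every orbit, there are $\ell>0$ and $0\le b\in C_c^\infty(\Gamma)$ with $\int_0^\ell b\circ e^{tX}dt>0$ on $\partial\Omega$. The function $\phi=\int_0^\ell(\ell-t)\,b\circ e^{tX}dt$ satisfies
$$X\phi=-\ell b+\int_0^\ell b\circ e^{tX}dt>0\quad\text{on }K.$$
By Lemma 4.2, some $f=\lambda\phi$ is escaping in a time $T_0$. For small $\delta>0$, the set $\Gamma''=\{X\phi\le\delta\}$ is a compact subset of $\Gamma$.

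Put $\eta=\operatorname{diam}\Omega$. Fix $\varepsilon$ so small that Proposition 4.1 applies, and that Lemma 2.6 applies to $\Gamma''$. This choice does not depend on $c_2$. The field $X$ preserves $r$, and $n_2$ is a positive multiple of $\nabla(H-r)$. Hence $\langle X,n_2\rangle\ge1/C$ at the points of the interface with $s\notin\Gamma''$.

Fix $c_2>1$, and suppose that there is a hidden sequence on $(-\theta,\theta)$ for every $\theta$. By Lemma 2.6, its measures vanish near the part of the interface over $\Gamma''$, for $|t|<\theta-\eta$. Identity (2.3), with a nonnegative multiple of $n_2$ supported there, shows that $h^2Q(u)\to0$ in $L^1_{loc}$ on that part.

Now apply (2.3) to $\psi(t)X$, where $\psi\geq 0$ is supported in $|t|<\theta-\eta$, equals $1$ on $|t|\le\theta-2\eta$, and has total variation $2$. The field $X$ is tangent to $\partial\Omega$ and $DX$ is antisymmetric. So only the term containing $\psi'$ remains on the right, and
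$$\limsup_{h\to0}\ h^2\int_{|t|<\theta-2\eta}\int_{\partial\Omega_2}Q(u)\le C,$$
with $C$ independent of $\theta$.

Along a subsequence, some subinterval of length $T_0+8\eta$ carries at most $C'/\theta$ of this integral. Translate it in time, let $\theta\to\infty$, and extract diagonally. We obtain a hidden sequence on $|t|<T_0/2+4\eta$ for which $h^2Q(u)\to0$ in $L^1$ on the whole interface.

For this sequence, $m_{11}=0$ and $|v'|^2m_{00}=0$ on the interface. So $\operatorname{supp}m\subset\{v'=0\}$ there. By Corollary 2.4(1) and strict convexity, $\operatorname{supp}\mu_2$ meets the interface only in $\{p=0\}$. This contradicts Proposition 4.1, and Proposition 2.2 concludes the proof. $\square$

**Proof of Corollary 1.7.** By Theorem 1.5, it suffices to find escaping profiles.

In case 1, take $f=e^s$ on an arc containing $K$ and use Lemma 4.2(1).

For case 2, let $r_0$ be small. On a closed geodesic ball of radius at most $r_0$, the squared distance to a point at distance $2r_0$ from the centre has nonzero gradient and positive definite Hessian. By Vitali's covering theorem, finitely many disjoint such balls cover $\partial\Omega$ up to an arbitrarily small measure. Take for $\Gamma$ their complement, and use Lemma 4.2(1).

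In case 3 with $d$ even, identify $\mathbb R^d$ with $\mathbb C^{d/2}$. The orbits of $x\mapsto e^{\mathrm it}x$ are great circles. So Theorem 1.6 applies, and its proof provides an escaping profile.

Finally, let $\partial\Omega$ be the unit sphere of $\mathbb R^3$, with $(0,0,1)\in\Gamma$. Near $K$, put
$$\omega=1-x_3,\qquad\phi=\frac{x_1}\omega+\delta\,\frac{x_2}{\omega^2},\qquad X_\gamma=(1,0,\gamma)\times x,$$
and extend $\phi$ smoothly to the sphere. We have
$$\omega(\phi-\gamma)=(x_1+\gamma x_3-\gamma)+\delta\,\frac{x_2}\omega,$$
and the Killing field $X_\gamma$ annihilates the first term on the right. On $K\cap\{\phi=\gamma\}$ we have $\gamma=x_1/\omega+O(\delta)$. Hence
$$\omega X_\gamma\phi=\delta\Big(\frac{\gamma x_1-x_3}\omega+\frac{x_2^2}{\omega^2}\Big)=\delta\Big(\frac1\omega+O(\delta)\Big).$$
This is positive for small $\delta>0$, and Lemma 4.2(2) applies. $\square$

## 5 Conclusion

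In a strictly convex planar domain, once the inclusion and its speed may be chosen, the gliding rays alone determine the infimum of the control times. The proofs are by contradiction and give no bound on the constant in (1.2). They also leave the critical time $c_1T=L$ undecided.

Two further questions remain. Without a symmetry, our construction needs a large contrast, and we do not know whether every prescribed $c_2>c_1$ would do. In dimension $d\ge3$, we do not know whether every open set meeting all the geodesics of $\partial\Omega$ admits an escaping profile. We have proved this for balls of dimension three and of even dimension.
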